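\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\eps{{\varepsilon}}
\def\cC{{\mathcal C}}
\def\ow{{\overline{w}}}
\def\tw{{\tilde{w}}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof That Gradient Estimation\\ Learns Combinations of Sigmoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ioannidis and Montanari showed that the hidden units of a linear combination of sigmoids can be found by estimating its gradient at random points: after thresholding and normalization, most estimates lie near a parameter vector. We give a short, self-contained proof of their theorem, with the same sample size conditions, both for a value oracle and for Gaussian covariates. The longest step of the original proof, the analysis of a kernel estimator, reduces to one identity and one use of Chebyshev's inequality. The clusters are then obtained from a single deterministic bound.
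\end{abstract}

\section{Introduction}

Recovering the hidden units of a regression model from noisy responses is a basic problem in the theory of mixtures and neural networks. We study it for a response $y\in\reals$ and covariates $x\in\reals^d$ that satisfy
\begin{align}
\E\{y\mid x\}\equiv r(x)=\sum_{\ell=1}^k u_\ell\, f(\<w^\ell,x\>),\qquad f(t)=\tanh(\beta t),\quad \beta>0. \label{eq:model}
\end{align}
The unknowns of interest are $w^1,\dots,w^k\in\reals^d$. The weights $u_\ell$ may have either sign, so \eqref{eq:model} covers two-layer networks as well as mixtures of logistic classifiers.

\citet{IM} proposed to estimate $\nabla r$ at random points far from the origin, discard the small estimates, and normalize the others. Their main result (Theorem~1 of their paper) says that the resulting vectors form $k$ clusters around the parameter vectors, apart from an arbitrarily small fraction. Its proof goes through ten lemmas and imports two tail bounds from other papers.

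Our contribution is a simpler proof of this theorem. It uses only Gaussian integration and the inequalities of Jensen and Markov. Three changes account for most of the saving:
\begin{itemize}
\item \emph{Products of empirical sums never arise.} The kernel estimator is a rational function of four empirical sums. The original proof bounds each sum, proves a perturbation lemma for quotients, and adds up eight tail probabilities. We keep the weighted mean response intact and use only that it is bounded. The error is then controlled by a single sample mean; see \eqref{eq:identity}.
\item \emph{Each point is labelled by its nearest hyperplane $(w^\ell)^\perp$.} This replaces a decomposition of $\reals^d$ into $k+2$ regions, and the three lemmas built on it, by inequality \eqref{eq:key} and one count. Points far from all hyperplanes need no separate treatment.
\item \emph{One tail bound serves both sampling models.} It takes two lines, and replaces both imported results.
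\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} recalls the assumptions and the algorithm. The theorem is stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proof} from two lemmas, whose proofs are in the appendix.

\section{Related Work}\label{sec:related}

The algorithm and the theorem are due to \citet{IM}, and theirs is the only earlier proof we know of. We retain several of its ideas: comparison with a Gaussian smoothing of the gradient, the exponential decay of its coefficients, slabs of two widths around each hyperplane, a cutoff on the norm of the random point, and counting by Markov and Chernoff bounds. We do not use any of its lemmas, nor the tail bounds it takes from \citet{Sun} and \citet{DG}. Its determinant and eigenvalue interlacing argument for the intersection of two slabs is replaced here by conditioning.

The devices we bring in are standard. The kernel estimator is a self-normalized importance sampling estimate of a covariance. Bounding a self-normalized average by the supremum of its integrand, and the remaining error by a second moment of the weights, is familiar in that field; see \citet[Theorem~2.1]{APSS} for bounded integrands. We adapt this to the unbounded integrand at hand. Our tail bound linearizes a squared norm with an auxiliary Gaussian vector, as in \citet{HKZ}, and we verify its hypothesis by the usual symmetrization argument.

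Other methods also recover the weights of shallow networks. \citet{Zhong} combine tensor initialization with gradient descent, \citet{FVD} search for rank-one matrices in a span of approximate Hessians, and \citet{CKM} learn ReLU networks from queries by comparing gradients along a random line. These guarantees concern different algorithms, and do not yield the theorem considered here.

\section{Modeling Assumptions and Learning Algorithm}\label{sec:setting}

The setting of this section is that of \citet{IM}. Throughout, $\|\cdot\|$ is the Euclidean norm, $[k]=\{1,\dots,k\}$, $Z\sim\normal(0,1)$ and $G\sim\normal(0,\id_d)$.

\subsection{Modeling Assumptions}

The response obeys \eqref{eq:model} and $|y|\le M$. For each $\ell\in[k]$ we have $\|w^\ell\|=1$ and $0<u_0\le|u_\ell|\le1$. The matrix with columns $w^\ell$ has smallest singular value at least $\kappa>0$, that is,
\begin{align}
\Big\|\sum_{\ell=1}^k c_\ell w^\ell\Big\|\ge\kappa\|c\|\quad\text{for all }c\in\reals^k. \label{eq:kappa}
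\end{align}
In particular $\kappa\le1$.

\subsection{Gradient Estimation}

The estimate $w(\xi)$ of the gradient at $\xi\in\reals^d$ depends on how data are obtained.
\begin{itemize}
\item \textbf{Value Oracle Model.} For each $\xi$, draw $n_0$ independent pairs $(x^{(j)},y^{(j)})$ with $x^{(j)}\sim\normal(\xi,\id_d)$, and set
\begin{align}
w(\xi)=\frac1{n_0}\sum_{j=1}^{n_0}y^{(j)}\big(x^{(j)}-\xi\big). \label{eq:oracle}
\end{align}
\item \textbf{Gaussian Covariates Model.} One sample of $n$ i.i.d.\ pairs $(x^{(j)},y^{(j)})$ with $x^{(j)}\sim\normal(0,\id_d)$ is shared by all $\xi$. With $K_j=\exp\<\xi,x^{(j)}\>$, set
\begin{align}
w(\xi)=\frac{\sum_{j}K_j\,y^{(j)}\big(x^{(j)}-x(\xi)\big)}{\sum_{j}K_j},\qquad x(\xi)=\frac{\sum_jK_j\,x^{(j)}}{\sum_jK_j}. \label{eq:kernel}
\end{align}
\end{itemize}

\subsection{Candidate Generation Algorithm}

The algorithm \textsc{CandidateGeneration} takes a number of points $m_0$, a scale $\xi_0$ and a threshold $w_0$.
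\begin{enumerate}
\item Draw $\xi^1,\dots,\xi^{m_0}$ i.i.d.\ from $\normal(0,\xi_0^2\id_d)$, independently of the shared sample if there is one, and compute each $w(\xi^i)$.
\item Keep the \emph{candidate} indices $\cC=\{i\in[m_0]:\|w(\xi^i)\|\ge w_0\}$.
\item Return $\tw(\xi^i)=w(\xi^i)/\|w(\xi^i)\|$ for $i\in\cC$.
\end{enumerate}

\section{Main Results}\label{sec:results}

\subsection{Value Oracle and Gaussian Covariates Models}

Let $a=\E f'(Z)\in(0,\beta]$ and $b=4\beta e^{2\beta^2}$, which depend only on $\beta$. Given $\delta\in(0,1/2]$ and $\rho\in(0,1)$, set
\begin{align}
\Delta=\frac1{2\beta}\log\frac{3bk}{au_0\delta},\qquad
w_0=\frac{a^2}{9b}\cdot\frac{\delta u_0^2}{k},\qquad
\gamma=\frac{\kappa\rho}{400k^2},\qquad
\xi_0=\frac{\Delta}{10\gamma}. \label{eq:params}
\end{align}
Thus $w_0=\Theta(\frac{\delta u_0^2}{k})$, $\xi_0=\Theta(\frac{k^2}{\kappa\beta\rho}\log\frac{k}{u_0\delta})$ and $\gamma=\Theta(\frac{\kappa\rho}{k^2})$. These are the orders asserted by \citet{IM}. As in their proof, the constants implied in $w_0$ and $\xi_0$ depend on $\beta$. We have not optimized the numerical factors.

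\begin{theorem}[\citealp{IM}]\label{thm:main}
Run \textsc{CandidateGeneration} with the parameters \eqref{eq:params}. Suppose that (a) $m_0>\frac{18}{\gamma\rho}\log\frac k\delta$, and (b) under the Value Oracle model,
\begin{align}
n_0>28\,\frac{dM^2}{\delta^2w_0^2}\log\frac{k}{\gamma\rho\delta}, \label{eq:n0}
\end{align}
or, under the Gaussian Covariates model,
\begin{align}
n>\frac{M^4d^2}{\delta^2w_0^2}\max\Big\{\Big(\frac{k}{\gamma\rho\delta}\Big)^{1+7(1+2/d)\xi_0^2},\ e^{4d\left(\frac17+(1+2/d)\xi_0^2\right)}\Big\}. \label{eq:n}
\end{align}
Then, with probability at least $1-\delta$, there is a partition $\cC=\cC_0\cup\cC_1\cup\dots\cup\cC_k$ such that $|\cC_0|\le2\rho\gamma m_0$ and, for every $\ell\in[k]$,
\[
|\cC_\ell|\ge\gamma m_0/2\qquad\text{and}\qquad\big\|\tw(\xi^i)-\sgn(u_\ell)\,w^\ell\big\|\le4\delta\quad\text{for all }i\in\cC_\ell .
\]
\end{theorem}

Some comments on the statement are in order. First, conditions (a) and (b) are the original ones, with the three absolute constants equal to $18$, $28$ and $1$. The radius $4\delta$ improves slightly on the original $6\delta$.

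Second, the original statement omits the factor $\sgn(u_\ell)$, and has to be read with the normalization $u_\ell>0$. This loses no generality: since $f$ is odd, replacing $(u_\ell,w^\ell)$ by $(-u_\ell,-w^\ell)$ changes neither $r$ nor the assumptions. Some such convention is necessary. If $k=1$ and $u_1<0$, then by \eqref{eq:smooth} below every normalized estimate converges to $-w^1$ as the sample size grows.

Third, the proof needs less than (b). For instance, the product $d\log\frac{k}{\gamma\rho\delta}$ in \eqref{eq:n0} can be replaced by the larger of its two factors.

\subsection{Gaussian Covariates with Dimensionality Reduction}

The same proof applies when the covariates are first projected onto an approximation of the span of the parameter vectors.

\begin{corollary}\label{cor:proj}
Let $P$ be the orthogonal projection onto a fixed $k$-dimensional subspace whose largest principal angle with $\mathrm{span}(w^1,\dots,w^k)$ is at most $\delta$. Under the Gaussian Covariates model, use $Px^{(j)}$ in place of $x^{(j)}$ in \eqref{eq:kernel}. Then Theorem~\ref{thm:main} holds with $k$ in place of $d$ in \eqref{eq:n}, and with radius $5\delta$.
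\end{corollary}

Theorem~3 of \citet{IM} combines a statement of this kind, with radius $7\delta$ and an angle of order at most $\min\{\kappa,\delta^2\}/k$, with the subspace estimator of \citet{Sun} run on separate data. We do not revisit the cost of estimating the subspace. The corollary is proved in Appendix~\ref{app:proj}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

As explained above, we may assume that all $u_\ell>0$. Write
\[
\eps=\delta w_0,\qquad Q=\frac{k}{\gamma\rho\delta}\ge800,\qquad z_\ell(\xi)=\<w^\ell,\xi\>.
\]
The values of $\Delta$ and $w_0$ in \eqref{eq:params} are the solution of
\begin{align}
u_0\,a\,e^{-2\beta\Delta}=3w_0,\qquad k\,b\,e^{-4\beta\Delta}=\eps. \label{eq:balance}
\end{align}

\subsection{Concentration Results}

Let $g(t)=\E f'(t+Z)$. By Gaussian integration by parts (Stein's identity),
\begin{align}
\ow(\xi)\equiv\E\{r(\xi+G)\,G\}=\E\,\nabla r(\xi+G)=\sum_{\ell=1}^ku_\ell\,g(z_\ell(\xi))\,w^\ell. \label{eq:smooth}
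\end{align}
Call the estimate at $\xi$ \emph{inaccurate} if $\|w(\xi)-\ow(\xi)\|>\eps$. The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $\xi\sim\normal(0,\xi_0^2\id_d)$. Under condition (b), in either model, the estimate at $\xi$ is inaccurate with probability at most $1/(2Q)$, over both $\xi$ and the data.
\end{lemma}

\subsection{Gradient Coefficients and Approximate Normality}

Call $\xi$ \emph{crowded} if $|z_\ell(\xi)|\le2\Delta$ for at least two values of $\ell$. The next lemma, proved in Appendix~\ref{app:geom}, says that a term of \eqref{eq:smooth} matters only near its own hyperplane, and that a random point is much more likely to be near one hyperplane than near two.

\begin{lemma}\label{lem:geom}
(i) For all $t\in\reals$, $\ a\,e^{-2\beta|t|}\le g(t)\le b\,e^{-2\beta|t|}$.

(ii) If $\xi\sim\normal(0,\xi_0^2\id_d)$, then $\prob\{|z_\ell(\xi)|\le\Delta\}\ge5\gamma$ for each $\ell$, and $\prob\{\xi\text{ is crowded}\}\le\rho\gamma/2$.
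\end{lemma}

\subsection{Candidate Partitioning}\label{sec:partition}

Call $i\in[m_0]$ \emph{exceptional} if $\xi^i$ is crowded or its estimate is inaccurate. Put the exceptional candidates in $\cC_0$. Put every other candidate $i$ in $\cC_\ell$, where $\ell$ minimizes $|z_\ell(\xi^i)|$, breaking ties arbitrarily.

Let $i\in[m_0]$ be any index that is not exceptional, let $\xi=\xi^i$, and let $\ell$ be its minimizer. Since $\xi$ is not crowded, $|z_{\ell'}(\xi)|>2\Delta$ for all $\ell'\ne\ell$. With $\lambda=u_\ell\,g(z_\ell(\xi))>0$, Lemma~\ref{lem:geom}(i), \eqref{eq:smooth} and \eqref{eq:balance} give
\begin{align}
\|w(\xi)-\lambda w^\ell\|\le\eps+kb\,e^{-4\beta\Delta}=2\delta w_0. \label{eq:key}
\end{align}
This has two consequences.
\begin{itemize}
\item We have $\big|\|w(\xi)\|-\lambda\big|\le2\delta w_0$, and hence $\big\|w(\xi)-\|w(\xi)\|\,w^\ell\big\|\le4\delta w_0$. If $i$ is a candidate, dividing by $\|w(\xi)\|\ge w_0$ yields $\|\tw(\xi)-w^\ell\|\le4\delta$, as required.
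\item If $|z_\ell(\xi)|\le\Delta$, then $\lambda\ge3w_0$ by Lemma~\ref{lem:geom}(i) and \eqref{eq:balance}. So $\|w(\xi)\|\ge\lambda-w_0\ge w_0$, and $i\in\cC_\ell$.
\end{itemize}

It remains to count. Let $N_\ell$ be the number of $i\in[m_0]$ with $|z_\ell(\xi^i)|\le\Delta$. Unless it is exceptional, such an $i$ has $\ell$ as its unique minimizer, and so belongs to $\cC_\ell$. If $N'$ points are crowded and $N''$ estimates are inaccurate, we therefore have
\[
|\cC_0|\le N'+N'',\qquad |\cC_\ell|\ge N_\ell-N'-N''.
\]
As $\rho<1$, the size bounds in the theorem hold whenever
\begin{align}
N'\le\rho\gamma m_0,\qquad N''\le\rho\gamma m_0,\qquad N_\ell\ge\tfrac52\gamma m_0\ \text{ for all }\ell\in[k]. \label{eq:counts}
\end{align}

The estimates may share data, but Markov's inequality and Lemma~\ref{lem:conc} still give $\prob\{N''>\rho\gamma m_0\}\le1/(2Q\rho\gamma)\le\delta/2$. The counts $N'$ and $N_\ell$ are binomial. For a binomial $N$, Markov's inequality applied to $2^{N}$ and $2^{-N}$ gives the Chernoff bounds
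\[
\prob\{N\ge2\mu\}\le e^{-\mu/3}\ \text{ if }\E N\le\mu,\qquad
\prob\{N\le\mu/2\}\le e^{-\mu/8}\ \text{ if }\E N\ge\mu.
\]
By Lemma~\ref{lem:geom}(ii) and condition (a), the probability that \eqref{eq:counts} fails is thus at most
\[
\frac\delta2+e^{-\rho\gamma m_0/6}+k\,e^{-5\gamma m_0/8}\le\frac\delta2+(k+1)\Big(\frac\delta k\Big)^3\le\delta .
\]
This proves the theorem. \qed

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Let $\alpha=\max\{4d,\,7\log Q\}$. Suppose that a random vector $X\in\reals^d$ satisfies $\E e^{\<v,X\>}\le e^{\|v\|^2/2}$ for all $v\in\reals^d$. Taking $G$ independent of $X$ and integrating in both orders,
\[
\E\,e^{3\|X\|^2/8}=\E\,e^{\sqrt{3/4}\,\<G,X\>}\le\E\,e^{3\|G\|^2/8}=2^d.
\]
Since $d\le\alpha/4$ and $Q\ge32$, Markov's inequality gives
\begin{align}
\prob\{\|X\|^2>\alpha\}\le2^{\alpha/4}e^{-3\alpha/8}\le e^{-\alpha/5}\le Q^{-7/5}\le\frac1{4Q}. \label{eq:tail}
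\end{align}

\subsection{Value Oracle Model}

Fix $\xi$. A summand of \eqref{eq:oracle} has the form $V=yG$, with $|y|\le M$ and $\E V=\ow(\xi)$. Let $V'$ be an independent copy of $V$. By Jensen's inequality and $pq\le(p^2+q^2)/2$,
\[
\E\,e^{\<v,V-\E V\>}\le\E\,e^{\<v,V\>}e^{-\<v,V'\>}\le\E\cosh\big(2\<v,V\>\big)\le\E\cosh\big(2M\<v,G\>\big)=e^{2M^2\|v\|^2}.
\]
The summands are independent, so \eqref{eq:tail} applies to $X=\frac{\sqrt{n_0}}{2M}\big(w(\xi)-\ow(\xi)\big)$. If the estimate is inaccurate, then by \eqref{eq:n0}, $\|X\|^2>n_0\eps^2/(4M^2)>7d\log Q\ge\alpha$. \qed

\subsection{Gaussian Covariates Model}\label{app:gauss}

We first check two facts about the parameters:
\begin{align}
\eps\le M,\qquad M^2e^{\xi_0^2}\ge192. \label{eq:M}
\end{align}
Letting $x$ tend to infinity along a direction orthogonal to $w^2,\dots,w^k$ but not to $w^1$ shows that $M\ge\sup|r|\ge u_0$. Since $a\le\beta$, \eqref{eq:params} gives $w_0\le\beta e^{-2\beta^2}u_0\le u_0$, which proves the first fact. It also gives $\xi_0\ge\Delta\ge\beta+\frac1{2\beta}\log\frac{24}{u_0}\ge\big(2\log\frac{24}{u_0}\big)^{1/2}$, which proves the second.

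Now fix $\xi$ and write $\ow=\ow(\xi)$. We have $\|\ow\|\le M$, because $\<v,\ow\>\le M\,\E|\<v,G\>|\le M$ for unit $v$. Let $L=e^{\<\xi,x\>-\|\xi\|^2/2}$, and associate with a pair $(x,y)$ the vector
\[
V=L\cdot\big(y(x-\xi),\ M(x-\xi),\ M\big)\in\reals^{2d+1}.
\]
With respect to $\normal(0,\id_d)$, the law $\normal(\xi,\id_d)$ has density $L$, and $\normal(2\xi,\id_d)$ has density $e^{-\|\xi\|^2}L^2$. Hence
\[
\E V=(\ow,0,M),\qquad
\E\|V\|^2\le M^2e^{\|\xi\|^2}\big(2d+2\|\xi\|^2+1\big)\le3dM^2e^{(1+1/d)\|\xi\|^2}.
\]

Write $(A,\,MB,\,MD)$ for the mean of $V$ over the $n$ pairs, and let $\bar y=\sum_jK_jy^{(j)}/\sum_jK_j$. This is a convex combination of responses, so $|\bar y|\le M$. Since $x(\xi)-\xi=B/D$, definition \eqref{eq:kernel} reads $w(\xi)=(A-\bar yB)/D$, that is,
\begin{align}
D\,\big(w(\xi)-\ow\big)=(A-\ow)-\bar y\,B-(D-1)\,\ow. \label{eq:identity}
\end{align}
Suppose that the sample mean lies within $\eps/4$ of $\E V$. Then each of the three terms on the right has norm at most $\eps/4$, while $D\ge1-\eps/(4M)\ge3/4$. So $\|w(\xi)-\ow\|\le\eps$. By Chebyshev's inequality, therefore,
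\begin{align}
\prob\big\{\|w(\xi)-\ow\|>\eps\ \big|\ \xi\big\}\le\frac{16\,\E\|V\|^2}{n\eps^2}\le\frac{48\,dM^2}{n\eps^2}\,e^{(1+1/d)\|\xi\|^2}. \label{eq:cheb}
\end{align}

In terms of $\alpha$, condition \eqref{eq:n} is exactly $n\eps^2>M^4d^2\,e^{\alpha/7+(1+2/d)\alpha\xi_0^2}$. If $\|\xi\|^2\le\alpha\xi_0^2$, the right side of \eqref{eq:cheb} is thus at most
\[
\frac{48\,e^{-\alpha/7}}{d\,M^2e^{\alpha\xi_0^2/d}}\le\frac{48}{Q\,M^2e^{\xi_0^2}}\le\frac1{4Q},
\]
by \eqref{eq:M}. Finally, $\prob\{\|\xi\|^2>\alpha\xi_0^2\}\le1/(4Q)$, by \eqref{eq:tail} with $X=\xi/\xi_0$. Adding the two bounds proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

(i) Since $g$ is even, take $t\ge0$. We have $f'(s)=\beta/\cosh^2(\beta s)$ and $\frac12e^{\beta(t+Z)}\le\cosh(\beta(t+Z))\le e^{\beta t}\cosh(\beta Z)$. So
\[
e^{-2\beta t}f'(Z)\le f'(t+Z)\le4\beta\,e^{-2\beta t}e^{-2\beta Z},
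\]
and the claim follows by taking expectations.

(ii) The standard Gaussian density exceeds $1/4$ on $[-10\gamma,10\gamma]$, so $\prob\{|z_\ell|\le\Delta\}=\prob\{|Z|\le10\gamma\}\ge5\gamma$. For $\ell'\ne\ell$, the law of $z_{\ell'}$ given $z_\ell$ is Gaussian with standard deviation $\xi_0\min_c\|w^{\ell'}-c\,w^\ell\|$, which is at least $\kappa\xi_0$ by \eqref{eq:kappa}. The density of $(z_\ell,z_{\ell'})$ is therefore at most $1/(2\pi\kappa\xi_0^2)$. Summing over pairs,
\begin{align}
\prob\{\xi\text{ is crowded}\}\le\frac{k^2}2\cdot\frac{(4\Delta)^2}{2\pi\kappa\xi_0^2}=\frac{\rho\gamma}{\pi}, \label{eq:crowded}
\end{align}
which is less than $\rho\gamma/2$. \qed

\section{Proof of Corollary~\ref{cor:proj}}\label{app:proj}

Again take all $u_\ell>0$. The projected estimate is the estimate \eqref{eq:kernel} in the $k$-dimensional range of $P$, computed at $P\xi$ from the pairs $(Px^{(j)},y^{(j)})$. Both $Px^{(j)}$ and $P\xi/\xi_0$ are standard Gaussian in that space. The argument of Appendix~\ref{app:gauss}, with $k$ in place of $d$, shows that with probability at least $1-1/(2Q)$ the estimate lies within $\eps$ of
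\[
P\,\ow(P\xi)=\sum_{\ell=1}^ku_\ell\,g(z_\ell)\,Pw^\ell,\qquad\text{where now }z_\ell=\<Pw^\ell,\xi\>.
\]

Let $s=\cos\delta$, so that $s^2\ge3/4$. By assumption $s\|v\|\le\|Pv\|\le\|v\|$ for every $v$ in the span of the $w^\ell$. Lemma~\ref{lem:geom}(ii) remains true. Indeed, the variance of $z_\ell$ has not increased, and the bound \eqref{eq:crowded} grows by a factor of at most $s^{-2}\le4/3<\pi/2$.

Now repeat Section~\ref{sec:partition} with the unit vector $\hat w^\ell=Pw^\ell/\|Pw^\ell\|$ in \eqref{eq:key}, and with $\lambda=u_\ell\,g(z_\ell)\|Pw^\ell\|$. When $|z_\ell|\le\Delta$ we have $\lambda\ge3sw_0\ge2w_0$, which is all that was used there. We obtain clusters of the required sizes and of radius $4\delta$ around the $\hat w^\ell$. The angle between $\hat w^\ell$ and $w^\ell$ is at most $\delta$, so $\|\hat w^\ell-w^\ell\|\le\delta$, and the corollary follows. \qed

\end{document}
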